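\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\inte}{\operatorname{int}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\title{\bf An inverse-free dynamical system for every uniquely solvable absolute value equation associated with second-order cones, and its sharp rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:}
The projection-type dynamical system of Chen, Yu, Han and Ma for the equation $Ax-|x|=b$ associated with second-order cones is globally asymptotically stable if $\|A^{-1}\|<1$. We construct an inverse-free, globally Lipschitz system that has a solution as a globally asymptotically stable equilibrium for every $b$ if and only if the equation is uniquely solvable for every $b$. Let $m$ count the nonpolyhedral blocks in which the solution is a nonzero boundary point of the cone or of its negative. The convergence is exponential if $m=0$ and of order $t^{-1/(2^{m+1}-2)}$ otherwise. The main tool is an error bound with exponent $2^{-m}$, which needs no monotonicity. Both exponents are attained for every $m$. A rescaled system reaches the solution within any prescribed time.
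\end{quote}

\section{Introduction}\label{sec:intro}
Write $y\in\R^d$ as $y=(y_0,\bar y)\in\R\times\R^{d-1}$ and let
$$
\K^d=\{y\in\R^d:\|\bar y\|\le y_0\}
$$
be the \emph{second-order cone} (SOC), with $\K^1=\R_+$. It carries the \emph{Jordan product} $y\circ z=(\langle y,z\rangle,\,y_0\bar z+z_0\bar y)$ and the absolute value $|y|=\sqrt{y\circ y}$. We work on a product
$$
\K=\K^{n_1}\times\cdots\times\K^{n_N}\subset\R^n,
$$
where these operations act on each block $x_i\in\R^{n_i}$ of $x\in\R^n$ separately.

Our subject is the absolute value equation associated with $\K$,
\begin{equation}\label{eq:ave}
F(x)\doteq Ax-B|x|=b,\qquad A,B\in\R^{n\times n},\quad b\in\R^n,
\end{equation}
which goes back to Hu, Huang and Zhang \cite{hu2011}. After dividing by a constant we assume $\|B\|\le1$. The case $B=I$ is known as SOCAVEs, and $\K=\R^n_+$ gives the standard equations with the componentwise absolute value. We put $r(x)=F(x)-b$.

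For SOCAVEs, Chen, Yu, Han and Ma \cite{source} extended the inverse-free model of \cite{chen2021} and obtained the system
\begin{equation}\label{eq:old}
\frac{dx}{dt}=-\gamma A^\top r(x),\qquad\gamma>0.
\end{equation}
Their main result \cite[Theorem~3.5]{source} asserts that an equilibrium is asymptotically stable if $\|A^{-1}\|\le1$, and globally so if $\|A^{-1}\|<1$. The journal version \cite{journal} contains a second projection model. For the standard equations there are now inertial \cite{yu2023} and fixed-time \cite{li2023,li2025} versions of \eqref{eq:old}. They keep a norm condition, which in \cite{li2025} is $\sigma_{\min}(A)>\|B\|$. The delayed networks of \cite{yu2024} cover some standard equations with $\|A^{-1}\|>1$, subject to a linear matrix inequality. Gradient networks have also been studied, for smoothed standard equations in \cite{saheya2019} and for complementarity problems on the orthant in \cite{liao2001}.

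Suppose that all solutions are equilibria of a model, and that one of them is to be globally asymptotically stable, whatever $b$ is. Then necessarily
\begin{equation}\label{U}
\text{equation \eqref{eq:ave} has exactly one solution for every } b\in\R^n.\tag{U}
\end{equation}
On the orthant, \eqref{U} is a $P$-matrix condition. There it yields a Lipschitz error bound \cite{zamani}, and the merit function approach of \cite{liao2001} applies. On SOCs it corresponds to the globally uniquely solvable property \cite{gowda2006}, which Yang and Yuan \cite{yang2013} characterized for a single cone. In this setting $F^{-1}$ need not be Lipschitz, and the error bounds known to us require more, such as the uniform trace-$P$ property \cite{kong} or a constraint qualification \cite{yezhou}.

We have two aims: to give a model for which the necessary condition \eqref{U} is also sufficient, and to determine its rate of convergence. Call a block $x_i$ \emph{degenerate} if $n_i\ge3$ and $x_i$ is a nonzero boundary point of $\K^{n_i}$ or of $-\K^{n_i}$. Let $m$ be the number of degenerate blocks of the solution $x^*$. We prove the following.
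\begin{itemize}
\item Condition \eqref{U} alone implies $\|x-x^*\|\le C\|r(x)\|^{2^{-m}}$ near $x^*$, whatever the dimensions of the cones (Theorem~\ref{thm:eb}).
\item For the new system \eqref{eq:new}, every isolated solution is asymptotically stable, with no condition on $A$. Under \eqref{U} the stability is global, and the rate is exponential if $m=0$ and $O(t^{-1/(2^{m+1}-2)})$ otherwise (Theorem~\ref{thm:main}). A rescaling converges in prescribed time under the same condition (Corollary~\ref{cor:time}).
\item Both exponents are sharp for every $m$. Moreover, a change of model is unavoidable: \eqref{eq:old} can be unstable under \eqref{U}, with $\|A^{-1}\|$ arbitrarily close to $1$.
\end{itemize}

Section~\ref{sec:pre} contains background on SOCs and on gradient inequalities. The error bound is proved in section~\ref{sec:eb}, and the dynamical system is analysed in section~\ref{sec:dyn}. The examples are in section~\ref{sec:ex}, and section~\ref{sec:con} concludes.

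\textbf{Notation.} The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ stand for the Euclidean inner product and norm, and matrices carry the spectral norm. We write $J=\operatorname{diag}(1,-1,\dots,-1)$ and $[y,z]=\langle y,Jz\rangle$ on each block. The vector $e\in\R^n$ has all its blocks equal to $(1,0,\dots,0)$. The positive constants $c$ and $C$ may depend on the data and may change from line to line.

\section{Preliminaries}\label{sec:pre}
The following facts on SOCs are standard; see \cite{alizadeh2003,fukushima2001}. For $d\ge2$, every $y\in\R^d$ has a \emph{spectral decomposition}
$$
y=\lambda_1u^{(1)}+\lambda_2u^{(2)},\qquad \lambda_j=y_0+(-1)^j\|\bar y\|,\qquad u^{(j)}=\tfrac12\big(1,(-1)^j\omega\big),
$$
where $\|\omega\|=1$ and $\bar y=\|\bar y\|\omega$. We have $\|y\|^2=(\lambda_1^2+\lambda_2^2)/2$, and scalar functions act on $y$ through $\lambda_1,\lambda_2$. Let $L_y$ be the matrix of $z\mapsto y\circ z$, and let $P_y=2yy^\top-[y,y]J$. Both are symmetric. On $u^{(1)}$, on $u^{(2)}$ and on their orthogonal complement, the eigenvalues are
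\begin{equation}\label{eq:eig}
\lambda_1,\ \lambda_2,\ \tfrac12(\lambda_1+\lambda_2)\quad\text{for }L_y,\qquad\qquad
\lambda_1^2,\ \lambda_2^2,\ \lambda_1\lambda_2\quad\text{for }P_y.
\end{equation}
If $y\in\inte\K^d$, then $P_y\K^d=\K^d$. For $d=1$ the only eigenvalue is $y$, and $L_y=y$, $P_y=y^2$.

Let $y_\pm$ be the projection of $\pm y$ onto $\K^d$. Then $y=y_+-y_-$ and $|y|=y_++y_-$, and $y\mapsto(y_+,y_-)$ is a bijection from $\R^d$ onto
$$
\Gamma^d=\{(u,v)\in\K^d\times\K^d:\langle u,v\rangle=0\}.
$$

A nonzero vector $y$ is \emph{timelike}, \emph{null} or \emph{spacelike} according as $[y,y]$ is positive, zero or negative. The timelike vectors form $\pm\inte\K^d$. We use four elementary facts.
\begin{itemize}
\item[(F1)] If $a$ is null and $[a,p]=0$, then $p$ is spacelike or a multiple of $a$.
\item[(F2)] If $a$ is null and $[a,p]\ne0$, then $p+\lambda a$ is timelike for some $\lambda\in\R$.
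\item[(F3)] If $p$ is spacelike, then $[a,p]=0$ for some $a\in\inte\K^d$.
\item[(F4)] If $y$ is spacelike, then $(y_+,y_-)=(\alpha a,\beta Ja)$, where $a=(1,\bar y/\|\bar y\|)$ is null, $\alpha=\lambda_2/2>0$ and $\beta=-\lambda_1/2>0$.
\end{itemize}

Stability and (global) asymptotic stability are meant in the sense of Lyapunov \cite{khalil1996}. We also need two gradient inequalities, associated with the names of \L ojasiewicz and Bochnak--\L ojasiewicz.

\begin{lem}\label{lem:loj}
Let $V:\R^n\to[0,\infty)$ be semialgebraic, Lipschitz continuous, and $C^1$ on $\{V>0\}$, and let $V(x^*)=0$. There are $c>0$, $\theta\in[0,1)$ and a ball $\Omega$ centred at $x^*$ such that, for $x\in\Omega$ with $V(x)>0$,
$$
\text{\rm(a)}\quad\|\nabla V(x)\|\ge cV(x)^\theta,\qquad\qquad
\text{\rm(b)}\quad V(x)\le2\|x-x^*\|\,\|\nabla V(x)\|.
$$
\end{lem}
\begin{proof}
Part (a) is a special case of \cite[Theorem~3.1]{bolte2007}. Suppose that (b) fails arbitrarily near $x^*$. By the curve selection lemma \cite{bcr}, it fails for all small $s>0$ along an analytic semialgebraic curve $x(s)=x^*+s^jw+O(s^{j+1})$ with $w\ne0$ and $j\ge1$. The Puiseux expansion of $f(s)=V(x(s))$ starts with a power $s^l$, and $l\ge j$ because $V$ is Lipschitz. Hence $sf'(s)/f(s)\to l$. But $sf'(s)/f(s)\le s\|x'(s)\|/(2\|x(s)-x^*\|)\to j/2$, a contradiction.
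\end{proof}

\section{The linear reformulation and the error bound}\label{sec:eb}
In the variables $(x_+,x_-)$ the map $F$ is linear:
$$
F(x)=\cM(x_+,x_-),\qquad \cM(p,q)\doteq(A-B)p-(A+B)q.
$$
Put $\cL=\ker\cM\subset\R^{2n}$, so that $\dim\cL\ge n$. The blocks of $v=(p,q)\in\R^{2n}$ are the pairs $v_i=(p_i,q_i)\in\R^{2n_i}$. We shall show that \eqref{U} keeps $\cL$ transversal to a large family of subspaces, and deduce the error bound from this.

\begin{defn}
A \emph{chord} is an element of $\Gamma^d-\Gamma^d$. A \emph{chord space} is a $d$-dimensional subspace of $\R^{2d}$ consisting of chords. A pair $(p,q)\in\R^{2d}$ is \emph{negative} if $[p,p]<0$, $[q,q]<0$ and $\langle p,q\rangle<0$.
\end{defn}

Being negative is an open condition. Injectivity of $F$ says exactly that
\begin{equation}\label{eq:inj}
\text{if }v\in\cL\text{ and every block of }v\text{ is a chord, then }v=0.
\end{equation}
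Let $Z=\R^d\times\{0\}$ and $Z'=\{0\}\times\R^d$. For nonzero $w,a\in\K^d$ and $\tau>0$, define the $d$-dimensional subspaces
$$
G(w)=\{(p,-P_wp):p\in\R^d\},\qquad
T(a,\tau)=\{(p,q):\tau p-Jq\in\R a,\ [a,\tau p+Jq]=0\}.
$$

\begin{lem}\label{lem:chord}
\begin{itemize}
\item[\rm(a)] $Z$, $Z'$ and all $G(w)$ are chord spaces. So is $T(a,\tau)$ if $a\in\inte\K^d$.
\item[\rm(b)] If $q\in\K^d$ is null and $\langle p,q\rangle<0$, then $(p,q)$ lies in a chord space.
\item[\rm(c)] If $(p,q)$ is negative, and $\operatorname{span}\{p,Jq\}$ is a line or contains a timelike vector, then $(p,q)$ lies in a chord space.
\end{itemize}
\end{lem}
\begin{proof}
(a) We have $(p,0)=(p_+,0)-(p_-,0)$, and similarly for $Z'$. For $w\in\inte\K^d$, let $Q=P_{\sqrt w}$ and $y=Qp$. Since $Q$ is symmetric, $Q^2=P_w$ and $Q\K^d=\K^d$, the pair
$$
(p,-P_wp)=(Q^{-1}y_+,Qy_-)-(Q^{-1}y_-,Qy_+)
$$
is a chord. Now let $w$ be null, so that $q=-P_wp=-2\langle w,p\rangle w$. The case $q=0$ is done. Otherwise, after a change of sign, $\langle w,p\rangle<0$ and $q\in\K^d$. For large $\lambda$ the vector $\lambda Jw-p$ lies in $\K^d$, because its first entry is positive and $[\lambda Jw-p,\lambda Jw-p]=[p,p]-2\lambda\langle w,p\rangle>0$. So $(p,q)=(\lambda Jw,q)-(\lambda Jw-p,0)$ is a chord.

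If $a\in\inte\K^d$, let $w$ be the positive multiple of $Ja$ with $[w,w]=\tau$. For $q=-P_wp$ we get $\tau p-Jq=2\langle w,p\rangle Jw$ and $[Jw,\tau p+Jq]=0$. Hence $T(a,\tau)=G(w)$.

(b) The pair lies in $G(w)$ with $w=q/\sqrt{-2\langle p,q\rangle}$.

(c) Put $\tau=\sqrt{[q,q]/[p,p]}$, $\xi=\tau p+Jq$ and $\eta=\tau p-Jq$. Then $[\xi,\eta]=0$ and $[\xi,\xi]=2\tau^2[p,p]+2\tau\langle p,q\rangle<0$. If the span is a line, then $\eta=0$, and (F3) gives $a\in\inte\K^d$ with $[a,\xi]=0$. If the span contains a timelike vector, then $\eta$ is timelike, and we take $a=\pm\eta\in\inte\K^d$. In both cases $(p,q)\in T(a,\tau)$.
\end{proof}

For null $a\in\K^d$ we call
$$
T(a,\tau)=\{(p,q):[a,p]=0,\ \tau p-Jq\in\R a\}
$$
a \emph{tangent space}, since it is tangent to $\Gamma^d$ at $(a,\tau Ja)$. By (F1) its elements are of two kinds. The \emph{flat} pairs
$$
(\alpha a,\beta Ja)=(\alpha_+a,\beta_+Ja)-(\alpha_-a,\beta_-Ja),\qquad\alpha,\beta\in\R,
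$$
are chords. All other pairs are negative, because $p$ is spacelike, $[q,q]=\tau^2[p,p]$ and $\langle p,q\rangle=\tau[p,p]$. These need not be chords, so the next theorem goes beyond \eqref{eq:inj}.

\begin{thm}\label{thm:trans}
Assume \eqref{U}. Let $E=E_1\times\cdots\times E_N$, where each $E_i\subset\R^{2n_i}$ is a chord space or a tangent space. Then $\cL\cap E=\{0\}$.
\end{thm}
\begin{proof}
Take a counterexample for which the set $S=\{i:E_i\text{ is not a chord space}\}$ has the fewest elements. Put $\cN=\cL\cap E\ne\{0\}$, and write $E_j=T(a_j,\tau_j)$ for $j\in S$. By \eqref{eq:inj},
\begin{equation}\label{eq:neg}
\text{every nonzero }v\in\cN\text{ has a negative block }v_j\text{ with }j\in S.
\end{equation}
For $\emptyset\ne\cI\subset S$ let $\cL_\cI=\{v\in\cL:v_i\in E_i\text{ for all }i\notin\cI\}$. Then $\dim\cL_\cI\ge\sum_{i\in\cI}n_i$, and minimality gives:
\begin{equation}\label{eq:min}
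\text{if }v\in\cL_\cI\text{ and }v_i\text{ lies in a chord space for every }i\in\cI,\text{ then }v=0.
\end{equation}
For $j\in S$ put $\eta_j(v)=\tau_jp_j-Jq_j$. On $\cN$ we have $\eta_j(v)=\kappa_j(v)a_j$ with a linear functional $\kappa_j$. By Lemma~\ref{lem:chord}(c) and \eqref{eq:min},
\begin{equation}\label{eq:flat}
\text{if }v\in\cN\text{ and }\kappa_j(v)=0,\text{ then }v_j\text{ is flat.}
\end{equation}
There are two cases.

\emph{Case 1: $\dim\cN=1$.} By \eqref{eq:neg} and \eqref{eq:flat}, $\cN=\R v$, where $v_j$ is negative and $\eta_j(v)=a_j$ for some $j\in S$. We claim that there is $v'\in\cL_{\{j\}}$ such that, for all $\varepsilon>0$,
$$
\operatorname{span}\{p_j+\varepsilon p_j',\,J(q_j+\varepsilon q_j')\}\quad\text{contains a timelike vector.}
$$
If $\eta_j$ maps $\cL_{\{j\}}$ onto $\R^{n_j}$, choose $v'$ with $\eta_j(v')\in\inte\K^{n_j}$. Then $\eta_j(v+\varepsilon v')$ is timelike. Otherwise, since $\dim\cL_{\{j\}}\ge n_j$, there is a nonzero $v'\in\cL_{\{j\}}$ with $\eta_j(v')=0$. It is not a multiple of $v$, so $v_j'\notin E_j$, which means $[a_j,p_j']\ne0$. The span contains $a_j=\eta_j(v+\varepsilon v')$, and $[a_j,p_j+\varepsilon p_j']\neq0$. The claim follows from (F2).

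For small $\varepsilon>0$ the $j$th block of $v+\varepsilon v'$ is still negative. By Lemma~\ref{lem:chord}(c) it lies in a chord space, contrary to \eqref{eq:min}.

\emph{Case 2: $\dim\cN\ge2$.} For $j\in S$ let $\cN_j$ be the subspace of those $v\in\cN$ for which $v_j$ is flat. The map $v\mapsto q_j\in\R Ja_j$ is injective on $\cN_j$, by \eqref{eq:min} with the chord space $Z$. So $\dim\cN_j\le1$. Together with \eqref{eq:flat} this shows that $\dim\cN=2$ and that $\cN_j=\ker\kappa_j$ is a line. By \eqref{eq:neg} these lines do not all coincide. Hence $\kappa_j$ and $\kappa_l$ are linearly independent for some $j,l\in S$.

Let $f_i(v)=[a_i,\eta_i(v)]$ for $i=j,l$. Suppose that $f_j$ vanishes on $\cL_{\{j,l\}}$. Then the $j$th blocks of this space lie in a hyperplane of $\R^{2n_j}$ that contains $E_j$. The requirements $v_j\in E_j$ and $v_l\in Z$ therefore impose at most $n_j+n_l-1$ linear conditions on $\cL_{\{j,l\}}$. Some nonzero vector satisfies them, contrary to \eqref{eq:min} with $\cI=\{l\}$. The same argument applies to $f_l$. So there is $v'\in\cL_{\{j,l\}}$ with $f_j(v')\ne0$ and $f_l(v')\ne0$.

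Choose $v\in\cN$ with $\kappa_i(v)=f_i(v')$ for $i=j,l$. Then $v_j$ and $v_l$ are not flat, hence negative, and for small $\varepsilon>0$
$$
[\eta_i(v+\varepsilon v'),\eta_i(v+\varepsilon v')]=2\varepsilon f_i(v')^2+O(\varepsilon^2)>0,\qquad i=j,l.
$$
By Lemma~\ref{lem:chord}(c), the blocks $j$ and $l$ of $v+\varepsilon v'\neq0$ lie in chord spaces. This contradicts \eqref{eq:min}.
\end{proof}

\begin{rem}
The use of cone automorphisms in Lemma~\ref{lem:chord}(a) follows an idea of Gowda and Sznajder \cite{gowda2006}. For $N=1$, Theorem~\ref{thm:trans} is related to the properties of the pencil $M-\tau J$ that Yang and Yuan \cite{yang2013} derive for a globally uniquely solvable matrix $M$.
\end{rem}

We can now prove the error bound. The degenerate blocks are replaced by flat pairs one at a time, and each replacement costs one square root.

\begin{thm}\label{thm:eb}
Assume \eqref{U}, and let the solution $x^*$ of \eqref{eq:ave} have $m$ degenerate blocks. Then
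\begin{equation}\label{eq:eb}
\|x-x^*\|\le C\Big(\|r(x)\|+\|r(x)\|^{2^{-m}}\Big),\qquad\forall\,x\in\R^n.
\end{equation}
\end{thm}
\begin{proof}
The map $F$ is continuous, positively homogeneous and zero only at $0$, so $\|F(x)\|\ge c\|x\|$. Hence $\|x-x^*\|/\|r(x)\|$ is bounded outside any neighbourhood of $x^*$. It remains to treat $x$ near $x^*$, where $\|r(x)\|\le1$. Replacing $x_i$ by $-x_i$ only changes the signs of some columns of $A$, so we may assume $x_i^*\in\K^{n_i}$ for every degenerate block. Put
$$
\Delta=(x_+-x^*_+,\,x_--x^*_-),\qquad\text{so that}\qquad\cM\Delta=r(x),\quad\|x-x^*\|\le\sqrt2\,\|\Delta\|.
$$

\emph{Step 1: compact families of subspaces.} If $n_i\le2$, then $\K^{n_i}$ is an orthant in suitable orthonormal coordinates, and the chords are the pairs with $p^lq^l\le0$ for every coordinate $l$. Let $\mathcal C_i$ consist of the chord spaces
$$
\{(p,q):\theta_lp^l+(1-\theta_l)q^l=0\text{ for all }l\},\qquad\theta_l\in[0,1].
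$$
If $n_i\ge3$, let $\mathcal C_i$ consist of $Z$, $Z'$ and all $T(a,\tau)$ with $a\in\K^{n_i}$, $\|a\|=1$ and $\Lambda^{-1}\le\tau\le\Lambda$. The constant $\Lambda\ge1$ depends only on $x^*$ and is fixed in Step~2.

These families are compact. So the union of all products $E=\prod_iE_i$ with $E_i\in\mathcal C_i$ is a closed cone, and by Theorem~\ref{thm:trans} it meets $\cL$ only at $0$. As $\dim E=n$, there is one constant $C$ such that, for all these products,
\begin{equation}\label{eq:unif}
\cM(E)=\R^n\qquad\text{and}\qquad\|v\|\le C\|\cM v\|,\quad\forall\,v\in E.
\end{equation}

\emph{Step 2: the blocks of $\Delta$.} In each of the following cases $\Delta_i$ lies in a member of $\mathcal C_i$. In (b)--(d) we have $n_i\ge3$.
\begin{itemize}
\item[(a)] If $n_i\le2$, this holds because $\Delta_i$ is a chord.
\item[(b)] If $x_i^*$ is timelike, or if $x_i^*$ is degenerate and $x_i\in\K^{n_i}$, then $\Delta_i\in Z\cup Z'$.
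\item[(c)] If $x_i^*=0$, then $\Delta_i$ lies in $Z\cup Z'$ or, by (F4), is a flat pair in some $T(a,1)$.
\item[(d)] If $x_i^*$ is spacelike, then (F4) gives $\Delta_i=(p,q)=(a,\tau Ja)-(a^*,\tau^*Ja^*)$ with null $a,a^*\in\K^{n_i}$ and with $\tau$ close to $\tau^*>0$. Put $\hat\tau=\sqrt{\tau\tau^*}$ and $a^\pm=\sqrt\tau\,a\pm\sqrt{\tau^*}\,a^*$. Then
$$
\hat\tau p-Jq=(\sqrt{\tau^*}-\sqrt\tau)\,a^+,\qquad\hat\tau p+Jq=(\sqrt{\tau^*}+\sqrt\tau)\,a^-,\qquad[a^+,a^-]=0.
$$
So $\Delta_i\in T(a^+,\hat\tau)$, which belongs to $\mathcal C_i$ if $\Lambda$ is large enough.
\end{itemize}
Let $S_0$ be the set of remaining indices. It has at most $m$ elements. For $i\in S_0$ the block $x_i^*=\alpha_i^*(1,\omega_i^*)$ is degenerate, with $\alpha_i^*>0$, and $x_i$ is spacelike. By (F4),
$$
\Delta_i=(p_i,q_i)=(\alpha_ia_i-x_i^*,\ \beta_iJa_i),\qquad a_i=(1,\omega_i),\quad\beta_i>0,
$$
where $\omega_i,\omega_i^*$ are unit vectors. With $\delta_i=\|\omega_i-\omega_i^*\|$ we have
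\begin{equation}\label{eq:angle}
\langle p_i,Ja_i\rangle=-\tfrac12\alpha_i^*\delta_i^2.
\end{equation}
Moreover, $\Delta_i$ is at distance $\alpha_i^*\delta_i$ from the flat pair $((\alpha_i-\alpha_i^*)a_i,\beta_iJa_i)\in T(a_i,1)$.

\emph{Step 3: removing the indices of $S_0$.} For $S\subset S_0$, let $\Delta^S$ arise from $\Delta$ by replacing the blocks in $S_0\setminus S$ with these flat pairs, and put
$$
\varepsilon_S=\|r(x)\|+\sum_{i\in S_0\setminus S}\delta_i\le1+2m.
$$
Then $\|\Delta-\Delta^S\|+\|\cM\Delta^S\|\le C\varepsilon_S$. For $i\notin S$ choose $E_i\in\mathcal C_i$ containing $\Delta_i^S$, and for $i\in S$ let $E_i=Z$. By \eqref{eq:unif} there is $\hat v=(\hat p,\hat q)\in E$ with $\cM\hat v=\cM\Delta^S$ and $\|\hat v\|\le C\varepsilon_S$. The vector $v=\Delta^S-\hat v\in\cL$ satisfies
$$
v_i\in E_i\quad(i\notin S),\qquad\qquad v_i=(p_i-\hat p_i,\ \beta_iJa_i)\quad(i\in S).
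$$
Let $S\ne\emptyset$, so that $v\ne0$. If $\langle p_i-\hat p_i,Ja_i\rangle<0$ for all $i\in S$, then all these blocks lie in chord spaces by Lemma~\ref{lem:chord}(b), contrary to Theorem~\ref{thm:trans}. By \eqref{eq:angle} there is therefore an $i\in S$ with $\delta_i^2\le C\varepsilon_S$, and so
$$
\varepsilon_{S\setminus\{i\}}\le C\sqrt{\varepsilon_S}.
$$
Starting from $\varepsilon_{S_0}=\|r(x)\|\le1$, at most $m$ such steps give $\varepsilon_\emptyset\le C\|r(x)\|^{2^{-m}}$. Finally, \eqref{eq:unif} applies to $\Delta^\emptyset$ itself, whence $\|\Delta\|\le C\varepsilon_\emptyset$.
\end{proof}

\begin{rem}
Exponents of this form are familiar from Sturm's error bound for convex conic feasibility \cite{sturm2000}, where each facial reduction step costs a square root. Drusvyatskiy, Li and Wolkowicz \cite{dlw2017} turned that bound into a rate for alternating projections of the same form as \eqref{eq:rate} below. Under \eqref{U} we have no convex reformulation at hand, and Theorem~\ref{thm:trans} takes the place of facial reduction.
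\end{rem}

\section{The dynamical system and its stability}\label{sec:dyn}
We smooth the absolute value and let the size of the smoothed residual determine the smoothing parameter. For $\nu\ge0$ put
$$
\mu=\frac{\nu}{2\sqrt N},\qquad\phi(x,\nu)=\sqrt{x\circ x+\mu^2e},\qquad R(x,\nu)=Ax-B\phi(x,\nu)-b.
$$
For $\nu>0$ the map $\phi$ is smooth \cite{fukushima2001}, and we write $D=D(x,\nu)=\partial_x\phi(x,\nu)$.

\begin{lem}\label{lem:D}
Let $\nu>0$. Then $\|D\|<1$ and $\|\partial_\nu\phi\|\le\frac12$, and the derivative of $D$ with respect to $(x,\nu)$ is bounded by $C/\nu$. For every $h\in\R^n$ there are $y,y'\in\R^n$ with
\begin{equation}\label{eq:secant}
y-y'=h,\qquad(A-BD)h=F(y)-F(y').
\end{equation}
\end{lem}
\begin{proof}
Consider one block, with eigenvalues $\lambda_j$, and put $\phi_j=(\lambda_j^2+\mu^2)^{1/2}$. Differentiating $\phi\circ\phi=x\circ x+\mu^2e$ gives $L_\phi D=L_x$. By \eqref{eq:eig}, $D$ is symmetric with eigenvalues
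\begin{equation}\label{eq:Deig}
\frac{\lambda_1}{\phi_1},\qquad\frac{\lambda_2}{\phi_2},\qquad\frac{\lambda_1+\lambda_2}{\phi_1+\phi_2},
\end{equation}
all in $(-1,1)$. Each block of $\partial_\mu\phi$ has eigenvalues $\mu/\phi_j\in(0,1]$, so $\|\partial_\mu\phi\|\le\sqrt N$. The bound on the derivative of $D$ follows from $dD=L_\phi^{-1}(L_{dx}-L_{d\phi}D)$ and $\|L_\phi^{-1}\|\le1/\mu$.

On each block, $w=(\phi-x)/\mu$ has eigenvalues $w_j>0$, and $1/w_j=(\phi_j+\lambda_j)/\mu$. By \eqref{eq:Deig}, the matrix $(I-D)(I+D)^{-1}$ has the eigenvalues $w_1^2,w_2^2,w_1w_2$ on the three eigenspaces, so it equals $P_w$. Hence each block of $(p,q)=\frac12((D+I)h,(D-I)h)$ lies in some $G(w)$ and is a chord. Thus $(p,q)=(y_+-y_+',y_--y_-')$ for some $y,y'$. This gives $y-y'=h$ and $|y|-|y'|=Dh$.
\end{proof}

By Lemma~\ref{lem:D}, the map $\nu\mapsto\|R(x,\nu)\|$ is a contraction of $[0,\infty)$ with factor $\frac12$. Let $V(x)$ be its fixed point:
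\begin{equation}\label{eq:V}
V(x)=\|R(x,V(x))\|.
\end{equation}
For $\gamma>0$ we consider the dynamical system
\begin{equation}\label{eq:new}
\frac{dx}{dt}=-\gamma g(x),\qquad
g(x)\doteq\begin{cases}\big(A-BD(x,V(x))\big)^\top R(x,V(x)),&V(x)>0,\\0,&V(x)=0.\end{cases}
\end{equation}

\begin{rem}
No linear system has to be solved to evaluate $g$. By \eqref{eq:Deig}, a product with $D$ takes $O(n)$ operations. If $B=I$ and $Ax$ is known, so does each fixed-point step for the scalar equation \eqref{eq:V}. The function $\phi$ is the Chen--Harker--Kanzow--Smale smoothing, extended to SOCs in \cite{fukushima2001}. Descent on a smoothed residual is used in \cite{saheya2019}, and coupling the parameter to the residual is an idea from smoothing Newton methods \cite{qsz2000}.
\end{rem}

\begin{lem}\label{lem:V}
The function $V$ is semialgebraic and Lipschitz continuous, and
\begin{equation}\label{eq:Vr}
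\tfrac23\|r(x)\|\le V(x)\le2\|r(x)\|.
\end{equation}
Where $V>0$, it is a smooth function of $(x,b)$, and
\begin{equation}\label{eq:grad}
g=\chi V\nabla V,\qquad\chi\doteq1+\langle R,B\partial_\nu\phi\rangle/V\in[\tfrac12,\tfrac32].
\end{equation}
Moreover, $g$ is Lipschitz continuous on $\R^n$.
\end{lem}
\begin{proof}
The relation \eqref{eq:V} is semialgebraic. Lemma~\ref{lem:D} gives $|V(x)-\|r(x)\||\le\frac12V(x)$ and
$$
|V(x)-V(x')|\le(\|A\|+1)\|x-x'\|+\tfrac12|V(x)-V(x')|,
$$
which prove \eqref{eq:Vr} and the Lipschitz continuity of $V$. At $\nu=V>0$, the derivative of $\frac12(\nu^2-\|R\|^2)$ with respect to $\nu$ is $\chi V>0$, and its gradient in $x$ is $-g$. The implicit function theorem gives the smoothness and \eqref{eq:grad}.

On $\{V>0\}$ the derivative of $g$ is bounded, since the derivative of $D$ is $O(1/V)$ and is multiplied by $R$, whose norm is $V$. This gives the Lipschitz estimate on segments inside $\{V>0\}$. If the segment from $x$ to $x'$ contains a zero $y$ of $V$, then $\|g\|\le(\|A\|+1)V$ yields
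$$
\|g(x)-g(x')\|\le C(\|x-y\|+\|x'-y\|)=C\|x-x'\|.\qedhere
$$
\end{proof}

Consequently \eqref{eq:new} has a unique trajectory $x(t)=x(t;x^0)$, $t\ge0$, from every initial point $x^0$, and every solution of \eqref{eq:ave} is an equilibrium. If $V(x^0)>0$, then $V$ stays positive by uniqueness, and
\begin{equation}\label{eq:dV}
\frac{dV}{dt}=-\gamma\chi V\|\nabla V\|^2=-\|\nabla V\|\,\Big\|\frac{dx}{dt}\Big\|.
\end{equation}

\begin{lem}\label{lem:slope}
In the setting of Theorem~\ref{thm:eb}, put $k=2^m$. Then
$$
\|\nabla V(x)\|\ge c\min\{1,V(x)^{1-1/k}\},\qquad\forall\,x\ne x^*.
$$
\end{lem}
\begin{proof}
Near $x^*$, \eqref{eq:eb} and \eqref{eq:Vr} give $\|x-x^*\|\le CV(x)^{1/k}$, and the estimate follows from Lemma~\ref{lem:loj}(b).

By \eqref{eq:secant} and \eqref{U}, the matrix $A-BD$ is nonsingular. So for every right-hand side, $\nabla V\ne0$ wherever $V>0$. This settles compact sets not containing $x^*$.

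Finally, $V=V(x;b)$ is positively homogeneous of degree one in $(x,b)$, so $\nabla V(x;b)=\nabla V(x/\|x\|;b/\|x\|)$. The gradient is continuous and nonzero on a neighbourhood of the compact set $\{(x,0):\|x\|=1\}$. Hence $\|\nabla V(x;b)\|\ge c$ for large $\|x\|$.
\end{proof}

We now come to the main result.

\begin{thm}\label{thm:main}
The dynamical system \eqref{eq:new} has the following properties.
\begin{itemize}
\item[\rm(a)] For arbitrary $A$ and $b$, every solution $x^*$ of \eqref{eq:ave} is stable, and all trajectories starting near $x^*$ converge to solutions. The point $x^*$ is asymptotically stable if and only if it is an isolated solution.
\item[\rm(b)] Condition \eqref{U} holds if and only if, for every $b$, some solution of \eqref{eq:ave} is globally asymptotically stable.
\item[\rm(c)] Assume \eqref{U}, and let the solution $x^*$ have $m$ degenerate blocks. If $m=0$, then
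$$
\|x(t;x^0)-x^*\|\le C\exp(-c\gamma t)\,\|x^0-x^*\|,\qquad\forall\,x^0\in\R^n,\ t\ge0.
$$
If $m\ge1$, then for every $\rho>0$ there is $C_\rho$ such that
\begin{equation}\label{eq:rate}
\sup_{\|x^0-x^*\|\le\rho}\|x(t;x^0)-x^*\|\le C_\rho\,(\gamma t)^{-1/(2^{m+1}-2)},\qquad\forall\,t>0.
\end{equation}
\item[\rm(d)] Assume \eqref{U} and $\|F(y)-F(y')\|\ge\sigma\|y-y'\|$ for all $y,y'$, where $\sigma>0$. Then, whatever $m$ is,
$$
\|x(t;x^0)-x^*\|\le3\sigma^{-1}\|r(x^0)\|\exp\big(-\tfrac23\gamma\sigma^2t\big).
$$
\end{itemize}
\end{thm}
\begin{proof}
We may assume $V(x^0)>0$.

(a) Apply Lemma~\ref{lem:loj}(a). While the trajectory stays in $\Omega$, \eqref{eq:dV} gives
$$
\Big\|\frac{dx}{dt}\Big\|\le-C\frac{d}{dt}V^{1-\theta},\qquad\frac{dV}{dt}\le-c\gamma V^{1+2\theta}.
$$
So its length up to the first exit from $\Omega$ is at most $CV(x^0)^{1-\theta}$, which tends to $0$ as $x^0\to x^*$. Hence $x^*$ is stable, and trajectories starting near $x^*$ remain in $\Omega$ and have finite length. The second inequality forces $V\to0$, so their limits are solutions. If $x^*$ is isolated, stability shows that the limit is $x^*$ when $x^0$ is close enough. If it is not, other equilibria accumulate at $x^*$, which excludes asymptotic stability.

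(c) Let $k=2^m$. By \eqref{eq:dV} and Lemma~\ref{lem:slope},
$$
\frac{dV}{dt}\le-c\gamma V\min\{1,V^{2-2/k}\}.
$$
If $k=1$, then $V$ decays exponentially, and $c\|x-x^*\|\le V(x)\le C\|x-x^*\|$ by \eqref{eq:eb} and Lemma~\ref{lem:V}. Let $k\ge2$. On the trajectories in \eqref{eq:rate}, $V$ is bounded by $C\rho$, so $dV/dt\le-c_\rho\gamma V^{3-2/k}$. Integration gives $V\le C_\rho(\gamma t)^{-k/(2k-2)}$. Since $\|x-x^*\|\le C_\rho V^{1/k}$ by \eqref{eq:eb}, we obtain \eqref{eq:rate}.

(b) Under \eqref{U} the solution is stable by (a) and attracts all trajectories by (c). Conversely, all solutions are equilibria, so a globally attracting solution is the only one.

(d) By \eqref{eq:secant} we have $\sigma_{\min}(A-BD)\ge\sigma$, so $\|g\|\ge\sigma V$. Therefore
$$
\frac{dV}{dt}=-\frac{\gamma\|g\|^2}{\chi V}\le-\frac23\gamma\sigma^2V.
$$
It remains to use \eqref{eq:Vr} and $\sigma\|x-x^*\|\le\|r(x)\|$.
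\end{proof}

\begin{rem}
Parts (a) and (b) correspond to the two halves of \cite[Theorem~3.5]{source}. Isolation is needed there as well, since \cite[Example~4.2]{source} has $\|A^{-1}\|=1$ and a ray of equilibria. The hypotheses $\|A^{-1}\|<1$ of \cite{source} and $\sigma_{\min}(A)>\|B\|$ of \cite{li2025} are covered by (d) with $\sigma=\sigma_{\min}(A)-\|B\|$. Under \eqref{U} we have $m=0$ for almost every $b$, because the points with a degenerate block form a null set and $F$ is Lipschitz. For a single cone the rate is always $O(t^{-1/2})$.
\end{rem}

As in the fixed-time models \cite{li2023,li2025}, the speed can be rescaled. A logarithmic gain works without knowledge of $m$ or of any constant above, and $\nabla V$ is available from \eqref{eq:grad}.

\begin{cor}\label{cor:time}
Assume \eqref{U} and let $t_f>0$. The right-hand side of
$$
\frac{dx}{dt}=-\frac{\pi}{t_f}\,V(1+\ln^2V)\,\frac{\nabla V}{\|\nabla V\|^2},
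$$
taken to be $0$ where $V=0$, is continuous on $\R^n$. Forward trajectories exist and are unique, $x^*$ is stable, and $x(t)=x^*$ for all $t\ge t_f$ and all initial points.
\end{cor}
\begin{proof}
The field is smooth away from $x^*$. By Lemma~\ref{lem:slope}, its norm near $x^*$ is $O(V^{1/k}(1+\ln^2V))$, which tends to $0$. While $x\ne x^*$ we have $\frac{d}{dt}\arctan\ln V=-\pi/t_f$. The sublevel sets of $V$ are compact and shrink to $x^*$. So $x^*$ is stable and is reached at the time $t_f(\frac12+\frac1\pi\arctan\ln V(x^0))<t_f$. No trajectory can leave $x^*$, since $V$ decreases wherever it is positive.
\end{proof}

\section{Examples}\label{sec:ex}
Both examples are SOCAVEs, that is, $B=I$, and both are treated analytically. The first shows that the threshold $1$ for the model \eqref{eq:old} cannot be raised, even under \eqref{U}.

\begin{exam}
Let $\K=\K^3$ and identify $\R^3$ with $\R\times\mathbb C$. For $\alpha\in(\frac12,1)$ put
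$$
\beta=\sqrt{(1-\alpha)/2},\qquad z=\alpha+\mathrm i\beta,\qquad A(x_0,\zeta)=(2x_0,z\zeta).
$$
Then $\|A^{-1}\|=1/|z|\to1$ as $\alpha\to1$.

We first verify \eqref{U}. For $\zeta\ne0$ let $s=x_0/|\zeta|$, and let $\hat s$ be the point of $[-1,1]$ nearest to $s$. Then
$$
F(x_0,\zeta)=\big((2s-\max\{|s|,1\})|\zeta|,\ (z-\hat s)\zeta\big),\qquad F(x_0,0)=(2x_0-|x_0|,0).
$$
Since $z$ is not real, a right-hand side $(b_0,0)$ has exactly one preimage. The preimages of $(b_0,b')$ with $b'\ne0$ correspond one-to-one to the roots $s$ of
$$
\psi(s)\doteq\frac{2s-\max\{|s|,1\}}{|z-\hat s|}=\frac{b_0}{|b'|}.
$$
The function $\psi$ is continuous, and it is linear with positive slope for $s\ge1$ and for $s\le-1$. For $|s|<1$,
$$
|z-s|^3\psi'(s)=2|z|^2-\alpha-(2\alpha-1)s\ge2(1-\alpha)^2>0.
$$
So $\psi$ is a bijection of $\R$, and \eqref{U} holds.

For $b=(1,0)$ the solution is $x^*=(1,0)\in\inte\K^3$. Near $x^*$, the model \eqref{eq:old} gives
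$$
\frac{d\zeta}{dt}=-\gamma(\alpha-\mathrm i\beta)(z-1)\zeta .
$$
The coefficient has real part $\gamma(1-\alpha)(\alpha-\frac12)>0$, so $x^*$ is unstable for \eqref{eq:old}. For \eqref{eq:new} it is globally exponentially stable, by Theorem~\ref{thm:main}(c) with $m=0$.
\end{exam}

The second example shows that \eqref{eq:eb} and \eqref{eq:rate} are sharp for every $m\ge1$. It adapts the repeated squaring known from convex feasibility \cite{sturm2000}.

\begin{exam}
\emph{One block.} On $\K^3$ put $h=(-1,1,1)^\top$, $F_0(y)=A_0y-|y|$ and
$$
A_0=\operatorname{diag}(-1,-1,1)\,(4I-hh^\top)=\begin{bmatrix}-3&-1&-1\\-1&-3&1\\1&-1&3\end{bmatrix}.
$$
We have $\|A_0y\|\ge\|y\|$, with equality only on $\R h$, and $A_0h=(1,-1,1)^\top$.

Suppose that $F_0(y)=F_0(y')$ with $y\ne y'$, and let $(p,q)=(y_+-y_+',y_--y_-')$. Then
$$
A_0(p-q)=p+q,\qquad\langle p,q\rangle=-\langle y_+,y_-'\rangle-\langle y_+',y_-\rangle\le0.
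$$
Comparing norms gives $\langle p,q\rangle=0$ and $p-q=\lambda h$ with $\lambda\ne0$. Thus $p=\lambda(0,0,1)^\top$ and $q=\lambda(1,-1,0)^\top$. Now $y_+$ and $y_+'$ are orthogonal to the nonzero vector $y_-+y_-'\in\K^3$, so they lie on one boundary ray of $\K^3$. This gives $[p,p]=0$, a contradiction. Hence $F_0$ is injective. Its range is open by invariance of domain, and closed because homogeneity gives $\|F_0(y)\|\ge c\|y\|$. So $F_0$ is bijective.

Let $y^*=(1,1,0)^\top$. At $y^*$ and at spacelike points, $F_0$ agrees with the map $\tilde F(y)=A_0y-(\|\bar y\|,\,y_0\bar y/\|\bar y\|)$, which is smooth near $y^*$. Direct computation gives
$$
H\doteq\tilde F'(y^*)=\begin{bmatrix}-3&-2&-1\\-2&-3&1\\1&-1&2\end{bmatrix},\qquad
\tilde F(y^*+sh)-\tilde F(y^*)=s^2\begin{bmatrix}-1/2\\1/2\\2\end{bmatrix}+O(s^3),
$$
and $Hh=0$, $(1,-1,1)H=0$. The leading $2\times2$ minor of $H$ is nonzero. By the implicit function theorem there is a smooth curve $y(s)=y^*+sh+O(s^2)$, with last entry $s$, along which the first two entries of $\tilde F$ are constant. For small $s>0$ the point $y(s)$ is spacelike. With $f=(0,0,1)^\top$ we obtain
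$$
F_0(y(s))-F_0(y^*)=\vartheta(s)f,\qquad\vartheta(s)=s^2+O(s^3),
$$
where the expansion of $\vartheta$ follows on multiplying by $(1,-1,1)$.

\emph{The chain.} On $\K=(\K^3)^m$ define
$$
F(x)_i=F_0(x_i)-ff^\top x_{i+1}\quad(i<m),\qquad F(x)_m=F_0(x_m).
$$
This map has the form $Ax-|x|$, and back substitution shows that \eqref{U} holds. Let $x^*=(y^*,\dots,y^*)$, which has $m$ degenerate blocks, and let $b=F(x^*)$. For small $s>0$ put $s_1=s$, $s_{i+1}=\vartheta(s_i)$ and $x^s=(y(s_1),\dots,y(s_m))$. All blocks of $r(x^s)$ vanish except the last, which is $\vartheta(s_m)f$. With $k=2^m$ we therefore have
\begin{equation}\label{eq:slow}
s\le\|x^s-x^*\|\le Cs,\qquad\|r(x^s)\|\le Cs^k.
\end{equation}
So the exponent $2^{-m}$ in \eqref{eq:eb} cannot be increased.

\emph{The rate.} By \eqref{eq:grad} and \eqref{eq:dV}, $\|dx/dt\|^2=-\gamma\chi V\,dV/dt\le-\gamma\,d(V^2)/dt$. The Cauchy--Schwarz inequality and \eqref{eq:slow} give
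$$
\|x(t;x^s)-x^s\|\le\sqrt{\gamma t}\,V(x^s)\le C_1\sqrt{\gamma t}\,s^k.
$$
For large $t$ choose $s$ with $C_1\sqrt{\gamma t}\,s^{k-1}=\frac12$. Then $\|x^s-x^*\|\le\rho$ and
$$
\|x(t;x^s)-x^*\|\ge\frac s2=c\,(\gamma t)^{-1/(2^{m+1}-2)}.
$$
Hence the order in \eqref{eq:rate} is exact.

The loss of exponential stability is not particular to \eqref{eq:new}. Take any Lipschitz vector field whose norm is at most $C\|r(x)\|$. For fixed $t$, Gronwall's inequality and \eqref{eq:slow} give $\|x(t;x^s)-x^s\|=O(s^k)$. So $\|x(t;x^s)-x^*\|/\|x^s-x^*\|\to1$ as $s\to0$, and $x^*$ is not exponentially stable.
\end{exam}

\section{Brief conclusion}\label{sec:con}
For absolute value equations on any product of SOCs, unique solvability for all right-hand sides is enough for an inverse-free Lipschitz system to be globally asymptotically stable. This replaces the norm condition of \cite{source} by a necessary and sufficient one. The number of degenerate blocks of the solution determines the worst-case exponents of the error bound and of the rate.

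Two limitations remain. The constants in Theorem~\ref{thm:main}(c) come from compactness and are not explicit. Without \eqref{U} our convergence result is only local, so for solvable SOCAVEs with $\|A^{-1}\|=1$ that violate \eqref{U}, the model \eqref{eq:old} keeps the advantage of the global inequality in \cite[Theorem~3.4]{source}.

\end{document}
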